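# UNIVERSAL PATHS FOR THE CONTROL OF LIPSCHITZ SEMILINEAR HEAT EQUATIONS BY ONE TRAVELLING DELTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $y_t=\Delta y+f(x,t,y)+u(t)\delta(x-\gamma(t))$ in $L^1(\Omega)$. Here $\Omega\subset\mathbf R^m$ is a bounded convex or $C^2$ domain, $f$ is globally Lipschitz in $y$, and the only control is the bounded scalar function $u$. We find paths $\gamma$, independent of $f$ and of the data, along which every initial state can be driven exactly onto every trajectory, in arbitrarily short time. Almost every Brownian path has this property while it stays in $\Omega$. For $m\ge2$, a path that works for all these equations can have the modulus of continuity $\delta^{1/2}\exp(-(\log 1/\delta)^\theta)$ if $\theta<1/2$, but not if $\theta>1/2$. In the latter case null controllability fails in discs and circular cylinders for a generic continuous potential on the disc.

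**1. Introduction.** Fattorini [FA] treats optimal control of semilinear parabolic equations in $L^1$ and $L^\infty$ and ends with two observations. Point targets escape his multiplier rule, because parabolic reachable sets are thin. The $L^1$ setting, on the other hand, accommodates a "travelling delta" as a control term. Together they raise a question that precedes any maximum principle: can a travelling delta hit a point target at all?

Call a bounded domain $\Omega\subset\mathbf R^m$ *admissible* if it is convex or of class $C^2$. The system is

$$y_t=\Delta y+f(x,t,y)+u(t)\,\delta(x-\gamma(t)),\qquad y|_{\partial\Omega}=0,\qquad y(0)=y^0, \tag{1.1}$$

where $\gamma:[0,T]\to\Omega$ is continuous, $f$ is measurable, and

$$|f(x,t,y)-f(x,t,y')|\le R|y-y'|,\qquad f(\cdot,\cdot,0)\in L^1(\Omega\times(0,T)). \tag{1.2}$$

For $y^0\in L^1(\Omega)$ and $u\in L^1(0,T)$, the variation of constants formula has a unique solution in $C([0,T];L^1(\Omega))$.

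*Universal path problem.* Find $\gamma$ with the following property. For every admissible $\Omega$ containing $\gamma$, every $f$ satisfying (1.2), every $y^0$ and every uncontrolled solution $\bar y$, some $u\in L^\infty(0,T)$ gives $y(T)=\bar y(T)$. How regular can such a **universal** path be?

For controls distributed over an open set, controllability of this kind goes back to Lebeau and Robbiano [LR] and Fursikov and Imanuvilov [FI]. Sets of positive measure are treated in [AEWZ] and, with bounded space-time potentials, in [WZ]. A point at rest may fail even for the heat equation on an interval [D].

Moving points were advocated in [BP]. The closest earlier results are Khapalov's. In [K1] he constructs scanning curves that observe the linear heat equation in any dimension. In [K2] he proves null controllability of globally Lipschitz semilinear equations for $m=1$, using at most two moving points. Castro and Zuazua [CZ] study unique continuation and approximate controllability from oscillating points and manifolds. We know of no earlier global exact result for (1.1) with $m\ge2$.

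We give a geometric condition that makes a path universal in any dimension. For $m\ge2$ we also locate the limit of regularity. Universal paths may be Hölder continuous with exponent $1/2$, but with no larger exponent. In the finer scale

$$\omega_\theta(\delta)=\delta^{1/2}\exp\big(-(\log 1/\delta)^\theta\big),\qquad 0<\theta<1, \tag{1.3}$$

the transition occurs at $\theta=1/2$. The value $\theta=1/2$ itself is left open.

Several ideas in the proofs are borrowed. Gaussian averages were used for parabolic unique continuation by Poon [P], and Hermite expansions with convex weights by Koch and Tataru [KT]. Lemma 3.1 is in the spirit of Logunov's simplex lemma [L]. The summation over time intervals descends from [LR], and the fixed point argument from [FPZ]. The counterexample joins solutions of different angular order across annuli, as Meshkov [M] does for elliptic equations.

**2. The controllability theorems.** We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. A path *has modulus* $\omega_\theta$ if $|\gamma(t)-\gamma(s)|\le C\omega_\theta(|t-s|)$ for $0<|t-s|\le1/2$.

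A path is **rough** if it is Hölder continuous with some exponent and there are $\theta\in(0,1/2)$ and $L_0$ with the following property. Whenever $L\ge L_0$, $\rho=e^{-L}$, $I\subset[0,T]$ is an interval of length $\rho^2$ and $t\in I$, there are $t_0,\dots,t_m\in I$ such that

$$|\gamma(t_i)-\gamma(t)|\le\rho,\qquad \big|\det\big(\gamma(t_i)-\gamma(t_0)\big)_{i=1}^m\big|\ge\rho^m e^{-L^\theta}. \tag{2.1}$$

Roughness survives time reversal and restriction to subintervals. Hence the next two theorems apply on arbitrarily short intervals.

**Theorem 2.1** Let $m\ge1$, $\Omega$ admissible, $\gamma$ a rough path in $\Omega$, and $R>0$. There is $C$ such that, for every real measurable $a$ with $|a|\le R$, every solution $p\in C([0,T];L^2(\Omega))$ of

$$p_t=\Delta p+a(x,t)p,\qquad p|_{\partial\Omega}=0 \tag{2.2}$$

satisfies

$$\|p(T)\|\le C\int_0^T|p(\gamma(t),t)|\,dt. \tag{2.3}$$

**Theorem 2.2** Let $\Omega,\gamma,R$ be as above and let $f$ satisfy (1.2). Let $\bar y$ be the solution of (1.1) with data $\bar y^0\in L^1(\Omega)$ and $\bar u\in L^\infty(0,T)$. For every $y^0\in L^1(\Omega)$ there is a control with

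$$y(T)=\bar y(T),\qquad \|u-\bar u\|_{L^\infty}\le C\|y^0-\bar y^0\|_{L^1},$$

where $C$ depends only on $\Omega,\gamma,T,R$. In particular, rough paths are universal.

**Theorem 2.3** Let $D\subset\mathbf R^2$ be a disc. Let $\Omega=D$, or $\Omega=D\times\Omega'$ with $\Omega'$ a box in $\mathbf R^{m-2}$. Let $T>0$, and let $\gamma:[0,T]\to\Omega$ have modulus $\omega_\theta$ with $\theta>1/2$. Denote by $X$ the Banach space of real continuous functions $a(x_1,x_2,t)$ on $\overline D\times[0,T]$ that vanish on $\partial D\times[0,T]$.

Then for every $a$ in a dense $G_\delta$ subset of $X$, the system (1.1) with $f=ay$ has an initial state in $L^2(\Omega)$ that no $u\in L^1(0,T)$ drives to zero at time $T$.

Every path lies in some such $\Omega$. Thus for $m\ge2$ no universal path has modulus $\omega_\theta$ with $\theta>1/2$. The following examples cover the other side.

**Lemma 2.4** (a) Almost every Brownian path is rough on each interval $[0,T]$ during which it stays in $\Omega$.

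(b) Let $0<\theta<1/2$ and $\alpha_n=2^{-n/2}e^{-n^\theta}$, and let $e_n$ run cyclically through the coordinate vectors. For $x_0\in\Omega$ and small $\varepsilon>0$, the path

$$\gamma(t)=x_0+\varepsilon\sum_{n\ge1}\alpha_n\cos(2^nt)\,e_n$$

is rough and has modulus $\omega_\theta$.

*Proof.* (a) Divide the time interval into blocks of length $m2^{-n}$. Call a block good if its $m$ successive increments of duration $2^{-n}$ have determinant at least $2^{-nm/2}$ in absolute value. Blocks are good independently, with a positive probability that does not depend on $n$. By the Borel–Cantelli lemma, almost surely for all large $n$, any $n^2$ consecutive blocks include a good one.

Given $t\in I$, take a subinterval of length $\rho^2/L^2$ containing $t$. On it the path moves by less than $\rho$, by Lévy's modulus of continuity. It contains a good block with $2^{-n}\asymp\rho^2/L^5$. This gives (2.1) for every $\theta>0$.

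(b) For $\delta\asymp2^{-n}$ we have $\sum_j\alpha_j\min(2,2^j\delta)\le C\alpha_n\le C\omega_\theta(\delta)$, which gives the modulus.

Take an even Schwartz function $\psi$ with $\hat\psi(1)=1$ and $\hat\psi$ supported in $1/2<|\tau|<2$. If $\cos 2^nt=1$ and $e$ is a unit vector, then

$$\int e\cdot\big(\gamma(t+2^{-n}s)-\gamma(t)\big)\psi(s)\,ds=\varepsilon\alpha_n\,e\cdot e_n .$$

Among any $m$ consecutive indices, one has $|e\cdot e_n|\ge m^{-1/2}$. The integrand is $O(\varepsilon\alpha_n(1+|s|)|\psi(s)|)$, so a fixed bounded range of $s$ supplies at least half the integral.

It follows that on an interval of length $\rho^2$ every $e\cdot\gamma$ oscillates by at least $\rho e^{-CL^\theta}$, while $\gamma$ moves by at most $\rho$. Choose the points $\gamma(t_i)$ successively, each as far as possible from the affine span of the previous ones. This gives (2.1) with any exponent in $(\theta,1/2)$. ∎

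**3. Caloric polynomials and Hermite expansions.** In this section $C$ and $c$ depend only on $m$. Degrees and orders in the variables $(\xi,s)\in\mathbf R^m\times\mathbf R$ are parabolic, so that $s$ and $\partial_s$ count twice. A polynomial is *caloric* if $P_s=\Delta P$.

**Lemma 3.1** Let $g\ge0$ be an integer and $n=9(m+1)g+1$. Let $P$ be a caloric polynomial of degree at most $n$ with values in a Euclidean space. Let $Y_i=(\xi_i,s_i)$, $0\le i\le m$, satisfy $|\xi_i|,|s_i|\le1$ and $|\det(\xi_i-\xi_0)|\ge\delta$, where $0<\delta\le1$.

If all derivatives of $P$ of order less than $n-g$ have norm at most $\varepsilon$ at every $Y_i$, then all derivatives of $P$ at the origin have norm at most $(2n/\delta)^{Cn}\varepsilon$.

*Proof.* Call a quantity small if it is at most $(2n)^{Cn}\varepsilon$. Call a point $g$-flat if all derivatives of $P$ of order less than $n-g$ are small there. We claim that if $(\xi,s)$ and $(\xi',s')$ are $g$-flat points of a fixed bounded set, then

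$$c(\tau)=\big(\xi+\tau(\xi'-\xi),\ s+\tau^2(s'-s)\big)$$

is $3g$-flat for $|\tau|\le1$.

Let $Q$ be a derivative of $P$ of order $n-n'$, where $n'>3g$. Then $Q\circ c$ has degree at most $n'$. Its Taylor coefficients at $\tau=0$ of order less than $n'-g$ are small. Its Taylor coefficients at $\tau=1$ of order at most $g$ are also small, since they involve derivatives of $Q$ of order at most $2g<n'-g$.

Up to a polynomial with small coefficients, $Q\circ c$ therefore equals $\tau^{n'-g}G(\tau)$ with $\deg G\le g$. Multiplying by the expansion of $\tau^{g-n'}$ at $1$ shows that $G$ has small coefficients. This proves the claim, for any value of $g$.

Apply the claim to $Y_i,Y_0$ with $\tau=-1$. The point $(2\xi_i-\xi_0,s_0)$ is then $3g$-flat. Apply it to this point and $Y_0$ with $\tau=1/2$. We find that $(\xi_i,s_0)$ is $9g$-flat.

Now write

$$\Big(\sum_i\beta_i\Big)^nP\Big(\frac{\sum_i\beta_i\xi_i}{\sum_i\beta_i},s_0\Big)=\sum_{|\alpha|=n}c_\alpha\beta^\alpha .$$

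Each $\alpha$ has a component $\alpha_i\ge n/(m+1)>9g$. Set $\beta_i=1$ and expand at zero in the other variables. This expresses $c_\alpha$ through derivatives of $P$ at $(\xi_i,s_0)$ of order at most $n-\alpha_i<n-9g$, so $c_\alpha$ is small.

The barycentric coordinates of the simplex are affine functions with coefficients $O(1/\delta)$. This bounds the coefficients of $P(\cdot,s_0)$. Finally, $P(\cdot,s)=e^{(s-s_0)\Delta}P(\cdot,s_0)$. ∎

Let $G$ be the standard Gaussian measure on $\mathbf R^m$ and $H=L^2(G)$. The operator $\mathcal N=-\Delta+\xi\cdot\nabla$ is self-adjoint in $H$, with eigenvalues $j=0,1,\dots$ and eigenprojections $\Pi_j$. For $V\in H$ and $Y=(\xi,s)$ with $|s|<1/2$, put

$$V^Y(\eta)=V\big(\xi+\sqrt{1+2s}\,\eta\big),\qquad h_V(Y)=\int V^Y\,dG .$$

The function $h_V$ solves the heat equation. If $V$ is a polynomial, then $h_V$ is a caloric polynomial of the same degree. Let $|\nabla^jh|$ be the Euclidean norm of the full tensor of spatial derivatives of order $j$. Integration by parts against Hermite polynomials gives, whenever $V^Y\in H$,

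$$\|\Pi_jV^Y\|_H=(1+2s)^{j/2}\,|\nabla^jh_V(Y)|/\sqrt{j!}\,. \tag{3.1}$$

**Lemma 3.2** If $|\xi|^2+|s|\le c/(j+1)$, then $|\nabla^jh_V(\xi,s)|\le4\sqrt{j!}\,\|V\|_H$.

*Proof.* Both sides are continuous in $V\in H$, so let $V$ be a polynomial of norm one. Expanding $e^{\xi\cdot\nabla+s\Delta}$ at the origin and using (3.1) gives

$$|\nabla^jh_V(\xi,s)|\le\sum_{\alpha,\beta\ge0}\frac{|\xi|^\alpha(\sqrt m|s|)^\beta}{\alpha!\,\beta!}\sqrt{(j+\alpha+2\beta)!}\,.$$

Since $(j+\alpha+2\beta)!\le j!\,(3j+3)^{\alpha+2\beta}\alpha!\,\beta!^2$, the sum is at most $\sqrt{j!}\sum2^{-\alpha-\beta}$. ∎

**4. Observation along a rough path.** Fix $r>0$ and $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ within distance $r$ of the path. With $\theta$ as in (2.1), choose

$$\theta<\theta'<\tfrac12,\qquad \frac1{2-2\theta'}<\sigma<1 .$$

The large parameter is $k\in\mathbf N+\frac12$, and we set $\lambda=k^\sigma$ and $w=\lambda^{\theta'}$. Thus $kw^2/\lambda=o(\lambda)$. Constants do not depend on $k$, $p$ or $a$.

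**Lemma 4.1** Let $\tau\ge r^2/k$ and $[t_*-2\tau,t_*]\subset(0,T]$. Let $p$ solve (2.2), with $|p|+|\nabla p|\le1$ on $\operatorname{supp}\chi\times[t_*-2\tau,t_*]$. Put $I=[t_*-\tau,t_*]$ and $\mathcal O=\max_I|p(\gamma(t),t)|$. For large $k$ there is $t'\in I$ such that

$$\|p(t')\|_{L^2(B(\gamma(t_*),r/8))}\le Ce^{-k/2}+Ce^{4k\lambda}\mathcal O .$$

*Proof.* Define $L_1$ by $e^{2L_1}=8k/r^2$. For $t\in I$, $L\ge L_1$ and $\rho=e^{-L}$, let

$$V_t(L)(\xi)=(\chi p)\big(\gamma(t)+\rho\xi,\ t-\rho^2/2\big),\qquad M(L)=\sup_{t\in I}\|V_t(L)\|_H\le1 .$$

The terms containing derivatives of $\chi$ are supported in $|\xi|\ge r/\rho$. That set has Gaussian measure at most $Ce^{-r^2/4\rho^2}$. Hence

$$\partial_LV_t=-\mathcal NV_t+F_t,\qquad \|F_t(L)\|_H\le Ce^{-2L}\Big(M(L)+\exp\big(-ke^{2(L-L_1)}\big)\Big). \tag{4.1}$$

*Step 1: a linear weight.* Let $\Theta_1$ be the supremum of $M(L)e^{k(L-L_1)}$ on $[L_1,2\lambda]$. Integrate the modes above $k$ forward from $L_1$, and the modes below $k$ backward from $2\lambda$. Since $k$ is at distance $1/2$ from the spectrum, (4.1) gives

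$$\Theta_1\le1+e^{2k\lambda}M(2\lambda)+Ce^{-2L_1}(\Theta_1+1).$$

The last term can be absorbed, and therefore

$$M(L_1+1)\le Ce^{-k}\big(1+e^{2k\lambda}M(2\lambda)\big). \tag{4.2}$$

*Step 2: a convex weight.* Put

$$\varphi(L)=4k\lambda\big(e^{1-L/\lambda}-1\big),\qquad \Theta=\sup_{L\ge L_1}M(L)e^{-\varphi(L)}<\infty .$$

We shall prove that

$$\Theta\le2+4e^{4k\lambda}\mathcal O. \tag{4.3}$$

Assume $\Theta>2$. Choose $t$ and $L$ so that $V=V_t(L)$ satisfies

$$\|V\|_H>\mu/2,\qquad \mu=\Theta e^{\varphi(L)} . \tag{4.4}$$

Then $L>\lambda$, because $M\le1\le e^\varphi$ on $[L_1,\lambda]$. Set

$$\nu=-\varphi'(L)\in(0,4k),\qquad \kappa=\tfrac14+2\nu w/\lambda,\qquad \epsilon=e^{-\kappa w/2}.$$

For large $k$ we have $e^{-\lambda}\le\epsilon=o(1)$. On $[L-w,L+w]$ we have $\varphi''\le2\nu/\lambda$, so

$$\Theta e^{\varphi(L+v)}\le\mu\, e^{-\nu v+\kappa|v|/2}\qquad(|v|\le w).$$

For $L'\ge\lambda/2$ the last exponential in (4.1) is less than $e^{-4k\lambda}\le e^{\varphi(L')}$. Thus, for every $t''\in I$,

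$$\|F_{t''}(L')\|_H\le Ce^{-2L'}\Theta e^{\varphi(L')}. \tag{4.5}$$

Let $\Pi^+$ project on the modes $j>\nu+\kappa$ and $\Pi^-$ on the modes $j<\nu-\kappa$. Integrate the former forward from $L-w$ and the latter backward from $L+w$. The endpoint values contribute $C\epsilon\mu$. The forcing contributes $Cwe^{-2(\lambda-w)}\mu\le\epsilon\mu$. Consequently

$$\|\Pi^\pm V_{t''}(L'')\|_H\le C\epsilon\mu\qquad(t''\in I,\ |L''-L|\le1/k). \tag{4.6}$$

Suppose first that $\nu<1/2$. Then $\Pi^+=1-\Pi_0$. As $L'\to\infty$, the mean $\Pi_0V_t(L')$ tends to $p(\gamma(t),t)$. Since $\varphi$ decreases, (4.5) gives $|\Pi_0V|\le\mathcal O+Ce^{-2L}\mu$. Together with (4.4) and (4.6), this yields $\mu\le4\mathcal O$, and (4.3) follows.

*Step 3: the case $\nu\ge1/2$ is impossible.* In this case $L\le\lambda(1+\log8k)$ and $\nu-\kappa>0$. By (4.4) and (4.6), the interval $[\nu-\kappa,\nu+\kappa]$ contains an integer. Let $j_-$ and $j_+$ be its least and greatest integers, and put

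$$g=j_+-j_-,\qquad n=9(m+1)g+1\le C\kappa,\qquad b=j_+-n .$$

We have $0\le b\le j_-$ and $j_+\le5k$. To see that $b\ge0$, note that $n=1$ if $g=0$. If $g\ge1$, then $\kappa\ge1/2$, so $\kappa\le4\nu w/\lambda=o(\nu)$.

Apply (2.1) at the scale $\rho/k$, where $\rho=e^{-L}$, on a subinterval of $I$ containing $t$. We obtain $t_0,\dots,t_m\in I$ for which the points

$$Y_i=(\xi_i,s_i)=\Big(\frac{\gamma(t_i)-\gamma(t)}\rho,\ \frac{t_i-t}{\rho^2}\Big)$$

satisfy $|\xi_i|\le1/k$, $|s_i|\le1/k^2$ and

$$|\det(\xi_i-\xi_0)|\ge\delta:=k^{-m}e^{-(L+\log k)^\theta}.$$

Because $\theta<\theta'$, we have $\log(k/\delta)=o(w)$.

By definition, $V^{Y_i}=V_{t_i}\big(L-\frac12\log(1+2s_i)\big)$. Hence (3.1) and (4.6) give

$$|\nabla^jh_V(Y_i)|\le C\sqrt{j!}\,\epsilon\mu\qquad(j<j_-).$$

By Lemma 3.2 and (4.6), the same bound holds for $h_{\Pi^+V}$. It therefore holds for $h=h_{(1-\Pi^+)V}$, which is a caloric polynomial of degree at most $j_+$.

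The tensor $P=\nabla^bh/\sqrt{b!}$ is a caloric polynomial of degree at most $n$. Its derivatives of order less than $n-g=j_--b$ are bounded by $(Ck)^n\epsilon\mu$ at every $Y_i$. Lemma 3.1 and (3.1) now give, for $j_-\le j\le j_+$,

$$\|\Pi_jV\|_H\le|\nabla^{j-b}P(0,0)|\le(k/\delta)^{C\kappa}\epsilon\mu\le e^{-\kappa w/4}\mu .$$

There are at most $2\kappa+1$ such modes. With (4.6) this yields $\|V\|_H=o(\mu)$, contrary to (4.4). So (4.3) is proved.

*Step 4: conclusion.* Since $\varphi(2\lambda)\le-2k\lambda$, (4.2) and (4.3) give

$$M(L_1+1)\le Ce^{-k}(1+e^{4k\lambda}\mathcal O).$$

Let $\rho=e^{-L_1-1}$ and $t'=t_*-\rho^2/2$. Bounding the Gaussian density from below on the ball, we get

$$\|p(t')\|_{L^2(B(\gamma(t_*),r/8))}\le e^{r^2/256\rho^2}M(L_1+1)\le e^{k/2}M(L_1+1).\qquad∎$$

We need one global estimate. It is proved in [PW] for convex domains and in [PWZ] for $C^2$ domains. For each ball $B\subset\Omega$ and each $R$ there are $C$ and $\beta\in(0,1)$ such that solutions of (2.2) with $|a|\le R$ satisfy

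$$\|p(t)\|\le Ce^{C/(t-s)}\|p(t)\|_{L^2(B)}^\beta\|p(s)\|^{1-\beta}\qquad(0<t-s\le1). \tag{4.7}$$

By a finite covering, the same constants serve for all the balls $B(\gamma(t),r/8)$.

*Proof of Theorem 2.1.* Let $\tau=K/k$ with $K\ge r^2$ fixed below, and let $[s,s+3\tau]\subset[0,T]$. Normalize $\|p(s)\|=1$ and put $\mathcal I=\int_s^{s+3\tau}|p(\gamma(t),t)|\,dt$.

Interior parabolic estimates bound $p$, $\nabla p$ and a Hölder seminorm of $p$ by $k^C$ on $\operatorname{supp}\chi\times[s+\tau,s+3\tau]$. So $p(\gamma(t),t)$ is Hölder continuous there, with a fixed exponent $\alpha$. Taking $t_*=s+3\tau$, we have

$$\mathcal O\le\eta^{-1}\mathcal I+k^C\eta^\alpha\qquad(0<\eta<\tau).$$

Choose $\eta=e^{-5k\lambda/\alpha}$ and apply Lemma 4.1 to $k^{-C}p$. This gives

$$\|p(t')\|_{L^2(B(\gamma(t_*),r/8))}\le e^{-k/3}\big(1+e^{Ck\l�mbda}\mathcal I\big).$$

Now use (4.7), with $K$ so large that $e^{Ck/K}\le e^{\beta k/12}$. After removing the normalization, we obtain for large $k$

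$$\|p(s+3K/k)\|\le e^{-ck}\|p(s)\|+e^{Ck^{1+\sigma}}\int_s^{s+3K/k}|p(\gamma(t),t)|\,dt. \tag{4.8}$$

Choose $1<q<1/\sigma$, and put $k_j=\lfloor j^q\rfloor+\frac12$ and $s_j=\sum_{i\ge j}3K/k_i$. Fix a large $j_0$ with $s_{j_0}\le T$. Iterate (4.8) over the intervals $[s_{j+1},s_j]$, $j\ge j_0$. In the resulting bound for $\|p(s_{j_0})\|$, the $j$-th integral has coefficient

$$\exp\Big(Ck_j^{1+\sigma}-c\sum_{j_0\le i<j}k_i\Big).$$

These coefficients are bounded, since $q(1+\sigma)<q+1$. The remainder tends to zero because $\|p(t)\|$ is bounded. Finally, $\|p(T)\|\le e^{RT}\|p(s_{j_0})\|$. ∎

**5. The semilinear system in $L^1$.** We prove Theorem 2.2. Put $z^0=y^0-\bar y^0$. For $|a|\le R$ and $v\in L^\infty(0,T)$, let $z(a,v)$ solve

$$z_t=\Delta z+az+v(t)\delta(x-\gamma(t)),\qquad z|_{\partial\Omega}=0,\qquad z(0)=z^0 .$$

Let $p$ solve the backward adjoint equation, with continuous final data vanishing on $\partial\Omega$. Then

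$$\langle z(T),p(T)\rangle=\langle z^0,p(0)\rangle+\int_0^Tv(t)p(\gamma(t),t)\,dt. \tag{5.1}$$

By $L^2$–$L^\infty$ smoothing and Theorem 2.1 in reversed time,

$$\|p(0)\|_{L^\infty}\le C\|p(T/2)\|\le C_0\int_0^T|p(\gamma(t),t)|\,dt .$$

The Hahn–Banach theorem and (5.1) produce a $v$ with $\|v\|_{L^\infty}\le C_0\|z^0\|_{L^1}$ and $z(a,v)(T)=0$.

Let $\mathcal K$ be the set of pairs $(a,v)$ with $|a|\le R$ and $|v|\le C_0\|z^0\|_{L^1}$. It is convex, and it is compact and metrizable in the weak\* topology.

The map $(a,v)\mapsto z(a,v)$ is continuous from $\mathcal K$ into $C([0,T];L^1)$. Indeed, the source terms are uniformly bounded measures at each time. For $t>0$ the heat semigroup is compact and norm continuous from measures into $L^1$. The solutions therefore form a relatively compact set. Any limit solves the limiting equation, because $a_nz_n\to az$ weakly when $a_n\to a$ weak\* and $z_n\to z$ in $L^1$.

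To each $(a,v)\in\mathcal K$ assign the set of $(a',v')\in\mathcal K$ such that

$$a'\,z(a,v)=f\big(x,t,\bar y+z(a,v)\big)-f(x,t,\bar y),\qquad z(a,v')(T)=0 .$$

These sets are nonempty and convex. The assignment has closed graph by the continuity just proved. The Kakutani–Fan–Glicksberg theorem gives a fixed point $(a,v)$. Then $y=\bar y+z(a,v)$ and $u=\bar u+v$ have the required properties. ∎

**6. Construction of solutions that are small along a path.** In this section $x\in\mathbf R^2$, with polar coordinates $(r,\vartheta)$. Theorem 2.3 needs two preparatory lemmas.

For $\Lambda>0$ and integers $N\ge1$, write

$$b_N(r)=N!\,(2/\sqrt\Lambda)^NJ_N(\sqrt\Lambda\,r)=r^NF_N(r).$$

We use the following facts from [W].

- $|F_N|\le1$ and $xJ_N'=NJ_N-xJ_{N+1}$.
- $J_N$ and $J_N'$ are positive on $(0,N]$.
- $J_{N+1}/J_N=\sum_i2x/(j_{N,i}^2-x^2)$, where the $j_{N,i}$ are the positive zeros of $J_N$.
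- $j_{N,1}/N\to1$ as $N\to\infty$.

Hence $J_{N+1}/(xJ_N)$ increases on $(0,N]$ from $1/(2N+2)$ to at most $1/N$. For $\sqrt\Lambda\,r\le N$ it follows that

$$\frac{F_{N+1}}{F_N}\ \text{is increasing with values in }[1,4],\qquad N-\frac{\Lambda r^2}N\le\frac{rb_N'}{b_N}\le N,\qquad F_N\ge e^{-\Lambda r^2/2N}. \tag{6.1}$$

**Lemma 6.1** Let $V=\sum_{|l|\le d}V_l(r,t)e^{il\vartheta}$ be smooth on $\{r<3\}\times\mathbf R$. Assume that $|V_l|\le v_lr^{|l|}$ and that each $V_l(r,\cdot)$ has Fourier spectrum in $[-\omega,\omega]$. Put $\overline V(r)=\sum v_lr^{|l|}$.

Then $U_t=\Delta U+(\Lambda+V)U$ has a smooth solution $U=\sum_{n\ge0}U_n$ with $U_0=b_Ne^{iN\vartheta}$. The angular frequencies of $U_n$ lie in $[N-nd,N+nd]$, and

$$|U_n|\le r^N\prod_{i=1}^n\frac{r^2(i\omega+\overline V(r))}{4i(N+i)}. \tag{6.2}$$

Where $\sqrt\Lambda\,r\le N-nd$, the right side may be multiplied by $4^{n(d+2)}F_N(r)$. Moreover,

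$$|U|\le2r^N\exp\Big(r^2\omega+2r\sqrt{\overline V(r)}\Big). \tag{6.3}$$

*Proof.* On the angular frequency $l$ we invert $\Delta+\Lambda$ by

$$K_lf(r)=\int_0^rG_l(r,s)f(s)\,s\,ds .$$

As a function of $\log r$, the kernel solves $G''+QG=0$ with $Q=\Lambda r^2-l^2$, and $G=0$, $G'=1$ at $r=s$.

Its absolute value is at most the kernel for $\Lambda=0$, which is positive and increasing. Up to the first zero of $G'$ this is Sturm's comparison theorem. From there on $Q$ is positive and increasing, so $G^2+G'^2/Q$ decreases. Therefore, for integers $M\ge|l|$,

$$|f|\le r^M\quad\Longrightarrow\quad|K_lf|\le\frac{r^{M+2}}{(M+2)^2-l^2}. \tag{6.4}$$

Where $\sqrt\Lambda\,r\le|l|$, the kernel is nonnegative, $F_M\le F_{M+2}$, and

$$K_l(r^MF_{M+2})=\frac{b_{M+2}}{(M+2)^2-l^2}.$$

So there (6.4) also holds with $b_M,b_{M+2}$ in place of $r^M,r^{M+2}$.

Define $U_n$ by applying these inverses to $(\partial_t-V)U_{n-1}$. By Bernstein's inequality, the time derivative costs at most a factor $(n-1)\omega$. We count it as part of the frequency zero coefficient of $V$.

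A term obtained through the frequencies $l_1,\dots,l_n$ of $V$ has frequency $l=N+\sum l_i$. It is majorized by a multiple of $r^M$ with $M=N+2n+\sum|l_i|$. Since $M^2-l^2\ge4n(N+n)$, induction gives (6.2). The refined bound follows from $F_M\le4^{M-N}F_N$.

With $A=r^2\omega$ and $B=r\overline V^{1/2}$, the $i$-th factor in (6.2) is at most $\frac12\max(1,A/i)\max(1,B/i)^2$. Since $\prod_i\max(1,A/i)\le e^A$, the series converges uniformly and satisfies (6.3). Its sum is a distribution solution, hence smooth. ∎

The next lemma absorbs a small error into a real potential, even across the zeros of the solution.

**Lemma 6.2** Let $q$ and $V$ be real and smooth, let $E=(\Delta-\partial_t+V)q$, and let $K_0$ be large. Suppose that at each point of $\operatorname{supp}E$ there are numbers $W>0$ and $K\ge K_0$ such that:

(a) $|V|\le K$ and $|q|+|\nabla q|\ge W/K$;

(b) the derivatives of $q$ in $(x,t)$ of order at most $3$ are bounded by $KW$;

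(c) the derivatives of $E$ of order at most $2$ are bounded by $K^{-13}W$.

Then there are real smooth $\tilde q$ and $a'$ with $(\Delta-\partial_t+V+a')\tilde q=0$ and $|a'|\le C/K_0$. Outside $\operatorname{supp}E$ they satisfy $\tilde q=q$ and $a'=0$.

*Proof.* Let $h=E/(2q^2+2|\nabla q|^2)$, extended by zero, and put $\tilde q=q(1-qh)$. Direct computation gives

$$(\Delta-\partial_t+V)\tilde q=q\,\big[\,2qh-q(\Delta-\partial_t-V)h-2hE-4\nabla q\cdot\nabla h\,\big].$$

The derivatives of $h$ of order at most $2$ are $O(K^{-3}/W)$. Thus the bracket and $qh$ are both $O(1/K)$. Take for $a'$ minus the bracket divided by $1-qh$. ∎

*Proof of Theorem 2.3.* By translation and parabolic scaling, we may take $D$ to be the unit disc.

*Step 1: reduction.* Suppose that every state in $L^2(\Omega)$ can be driven to zero. By (5.1) and the uniform boundedness principle, the backward solutions satisfy $\|p(0)\|\le C\max_t|p(\gamma(t),t)|$.

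If $m>2$, apply this to products of solutions in $D$ with the lowest separated solution in $\Omega'$. Then reverse time, and write $\gamma$ for the reversed path projected on $D$. We obtain an integer $n$ such that

$$\|p(T)\|_{L^2(D)}\le n\max_{[0,T]}|p(\gamma(t),t)| \tag{6.5}$$

for all solutions of (2.2) in $D$ with continuous initial data vanishing on $\partial D$.

The potentials satisfying (6.5) form a closed set $X_n\subset X$. By Baire's theorem, it suffices to show that $X_n$ has no interior.

Let the path lie in $r\le r_0<1$. The following potentials are dense in $X$:

$$a_0=\chi(r)A(x,t).$$

Here $A$ is a real polynomial in $x$ whose coefficients are trigonometric polynomials in $t$. The function $\chi$ is smooth, equals $1$ near $[0,r_0]$, and vanishes near $r=1$.

Fix such an $a_0$. Constants below may depend on it. For a large integer $k$ let $\Lambda=j_{k,1}^2\sim k^2$. We shall join together solutions of

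$$q_t=\Delta q+(\Lambda+a_0)q. \tag{6.6}$$

*Step 2: the outer solutions.* Choose three disjoint closed annuli $Z_1,Z_2,Z_3$ in $D$, centred at the origin and numbered inward. The first two lie outside $\operatorname{supp}\chi$. The third lies in the interior of $\{\chi=1,\ r>r_0\}$. Fix $\varepsilon>0$ with $Z_1\subset\{r<1-4\varepsilon\}$, and let $k_0=\lfloor(1-\varepsilon)k\rfloor$.

The function $P_{-1}=b_k(r)\cos k\vartheta$ vanishes on $\partial D$ and solves (6.6) outside $\operatorname{supp}\chi$. Put $W_{-1}=b_k$.

Take $U$ from Lemma 6.1 with $N=k_0$ and $V=a_0$. On $r\le1-4\varepsilon$ we have $|U_n|\le(C/k)^nb_{k_0}$ when $nd\le\varepsilon k$. For the remaining $n$, (6.1) and (6.2) give $|U_n|\le e^k(C/k)^nb_{k_0}$. Hence

$$|U-U_0|+k^{-1}|\partial_\vartheta(U-U_0)|=o(1)\,b_{k_0}.$$

Put $P_0=c_0\operatorname{Re}U$ and $W_0=c_0b_{k_0}$. We choose $c_0$ so that $W_0=W_{-1}$ on a fixed circle between $Z_1$ and $Z_2$. For $j=-1,0$ and $r\le1-4\varepsilon$ we then have

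$$|P_j|\le2W_j,\qquad |P_j|+|\nabla P_j|\ge W_j/2. \tag{6.7}$$

Let $H_1\le e^{Ck}$ be the value of $W_0$ on a fixed circle between $r=r_0$ and $Z_3$. By (6.1), the ratio $b_k/b_{k_0}$ is $r^{k-k_0}$ times an increasing function, and $rW_0'/W_0\ge\varepsilon k$. Therefore

$$\begin{aligned}&W_0\le e^{-ck}W_{-1}\ \text{near }Z_1,&& W_{-1}\le e^{-ck}W_0\ \text{near }Z_2,\\&H_1\le e^{-ck}W_0\ \text{near }Z_3,&& W_0\le e^{-ck}H_1\ \text{near }\{r\le r_0\}.\end{aligned} \tag{6.8}$$

*Step 3: the scales.* Define

$$e^{2L_1}=k\log^3k,\qquad w_j=L_j^\theta/10,\qquad L_{j+1}=L_j+w_j,\qquad s_j=e^{-L_j}.$$

Stop at the first $J$ with $L_J\ge k\log^3k$. Define the angular orders by

$$k_1=\lfloor k/\log^2k\rfloor,\qquad \kappa_j=\big\lceil k_1e^{-w_j}+L_j^{1-\theta}\log k\big\rceil,\qquad k_{j+1}=k_j-\kappa_j .$$

The hypothesis $\theta>1/2$ enters in the estimate

$$\sum_{j<J}\kappa_j\le o(k_1)+CL_J^{2-2\theta}\log k=o(k_1).$$

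It shows that $k_j\ge k_1/2$ for all $j\le J$.

Extend $\gamma$ to $\mathbf R$ by constants. Fix a real Schwartz function $\psi$ of integral one with spectrum in $[-1,1]$. Put $\varpi_j=e^{2L_j-4w_j}$ and $\zeta_j=\gamma*\big(\varpi_j\psi(\varpi_j\,\cdot)\big)$. The modulus of $\gamma$ gives, for large $k$,

$$|\zeta_j-\gamma|\le s_je^{-8w_j},\qquad|\zeta_j'|\le\varpi_j^{1/2},\qquad|\zeta_j''|\le\varpi_j^{3/2}. \tag{6.9}$$

Hence the moving annuli $\mathcal A_j=\{s_j\le|x-\zeta_j(t)|\le2s_j\}$ are disjoint and nested, and each surrounds the path.

*Step 4: the inner solutions.* For $1\le j\le J$ write $\xi=x-\zeta_j(t)$. Take $U$ from Lemma 6.1 with $N=k_j$ and

$$V=A(\xi+\zeta_j,t)+\tfrac12\zeta_j''\cdot\xi-\tfrac14|\zeta_j'|^2 .$$

Here $\omega\le C\varpi_j$ and $\overline V(r)\le C(\varpi_j+r\varpi_j^{3/2})$. The function

$$P_j(x,t)=c_j\,e^{-\zeta_j'\cdot\xi/2}\operatorname{Re}U(\xi,t)$$

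solves (6.6) where $\chi=1$. Put $W_j=c_j|\xi|^{k_j}$, and choose

$$c_1=H_1s_1^{-k_1},\qquad c_{j+1}=c_j(s_js_{j+1})^{\kappa_j/2}.$$

Consider the region $|\xi|\le4s_{j-1}$, or $|\xi|\le4s_1$ when $j=1$. There $|\xi|^2\varpi_j=o(1)$ and $\Lambda|\xi|^2/k_j=O(1/\log k)$, uniformly in $j$. By (6.1) and (6.2), the bounds (6.7) hold for $P_j$ in this region.

Also $\varpi_1=o(k)$ and $k_1L_1=o(k)$. So (6.3) gives

$$|P_1|\le H_1e^{o(k)}\quad\text{in }D. \tag{6.10}$$

On $\mathcal A_j\cup\mathcal A_{j+1}$, by (6.9), the distances to $\zeta_j$ and $\zeta_{j+1}$ have ratio $1+O(e^{-7w_j})$. The $k_1$-th power of this ratio, or of its inverse, is at most $e^{\kappa_j}$. Thus $W_{j+1}/W_j$ on $\mathcal A_j$, and $W_j/W_{j+1}$ on $\mathcal A_{j+1}$, are both at most

$$(2e)^{\kappa_j}e^{-\kappa_jw_j/2}\le s_j^{(\log k)/40}. \tag{6.11}$$

Finally, $H_j=c_js_j^{k_j}$ satisfies $H_{j+1}\le e^{-k_1w_j/2}H_j$. Therefore

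$$H_J\le\exp\big(-\tfrac13k^2\log k\big). \tag{6.12}$$

*Step 5: joining the solutions.* For each annulus $Z$, fixed or moving, let $\eta_Z$ be a standard radial cutoff. It equals $1$ on the disc that $Z$ surrounds and $0$ beyond the outer circle of $Z$. With $\eta_{\mathcal A_{J+1}}=0$, put

$$q=(1-\eta_{Z_2})P_{-1}+(\eta_{Z_1}-\eta_{\mathcal A_1})P_0+(\eta_{Z_3}-\eta_{\mathcal A_2})P_1+\sum_{j=2}^J(\eta_{\mathcal A_{j-1}}-\eta_{\mathcal A_{j+1}})P_j .$$

This function vanishes on $\partial D$ and solves (6.6) outside the annuli. On each annulus one piece has coefficient one. It is $P_{-1}$ on $Z_1$, $P_0$ on $Z_2$ and $Z_3$, and $P_j$ on $\mathcal A_j$. Let $W$ be the weight of that piece. The error in (6.6) comes only from the other pieces present.

We check the hypotheses of Lemma 6.2. Near the fixed annuli, the majorants in (6.7) and (6.10) vary by bounded factors on parabolic cylinders of radius $1/k$. Near $\mathcal A_j$, the majorants of the pieces present do so on cylinders of radius $s_j^4$; here we use $k\le s_j^{-2}$ and (6.9). Interior parabolic estimates therefore bound the derivatives of each piece, up to order three, by its majorant times $k^C$ or $s_j^{-C}$ respectively. The cutoffs cost factors of the same kind.

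By (6.8), (6.10) and (6.11), the majorants of the other pieces are smaller than $W$ by more than any fixed power of $k$, or of $1/s_j$ respectively. Together with (6.7), this verifies (a)–(c) for $V=\Lambda+a_0$. We take $K=k^C$ on the fixed annuli and $K=s_j^{-C}$ on $\mathcal A_j$.

Lemma 6.2 gives a potential $a'\in X$, tending uniformly to zero as $k\to\infty$, and a function $\tilde q$ equal to $q$ outside the annuli. Then $p=e^{-\Lambda t}\tilde q$ solves (2.2) with $a=a_0+a'$.

On the path $\tilde q=P_J$, so $|p(\gamma(t),t)|\le2H_J$. Beyond $Z_1$ we have $\tilde q=P_{-1}$, so (6.1) gives $\|p(T)\|\ge e^{-\Lambda T-Ck}$. Since $\Lambda\sim k^2$, (6.12) shows that (6.5) fails for large $k$. Thus $a_0$ is not an interior point of $X_n$. These $a_0$ are dense, and the theorem follows. ∎

**7. Final remarks.** Both halves of the argument turn on one exponent. At the distance $e^{-L}$ from a path with modulus $\omega_\theta$, the construction of §6 has given up about $L^{2-2\theta}$ orders of vanishing, and the weight in §4 enforces a loss of the same size along a rough path. A solution that starts with order $k$ thus descends to roughly $\exp(-k^{1+1/(2-2\theta)})$ on the path. This competes with the dissipation $\exp(-k^2T)$, and the two balance at $\theta=1/2$. Our estimates do not decide that case.

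Theorem 2.3 fixes the path before the potential. It does not exclude smoother paths adapted to one given equation. It is proved only in discs and cylinders, which is enough to rule out universality. Nonlinear terms containing $\nabla y$ and variable leading coefficients, both allowed in [FA], are not treated here.
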